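# Exact Face Theorems for Uncertain PWA Systems in Difference-of-Convex Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which faces of the uncertainty polytope determine the behaviour of a discrete-time Piecewise-Affine (PWA) system whose Difference-of-Convex (DC) decomposition has uncertain coefficients. Let each of the $n$ coordinates be a maximum of $\alpha$ affine functions minus a maximum of $\beta$, with $\max(\alpha,\beta)\ge2$, and let the coefficients vary arbitrarily in time. We prove that the faces of dimension $n\max(\alpha,\beta)-1$ generate every state trajectory, and that no smaller dimension decides robust exponential stability for this class. We also find the exact dimension when uncertain maxima act along arbitrary fixed directions and are added to a known PWA map. It depends on the rank of the directions and on how many kinks act into one open half-space. For constant coefficients in this larger class, with $n\ge2$, we show that no reduction is possible beyond discarding redundant parameters.

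## I. Introduction

Nair and Stürz [1] model a PWA system with an uncertain partition by

$$
\begin{aligned}
x(t+1)&=Ax(t)+\gamma(t,x(t))-\eta(t,x(t))+Bu(t),\\
\gamma(t,x)&=\max_{1\le j\le\alpha}\{E_j(t)x+d_j(t)\},\qquad
\eta(t,x)=\max_{1\le l\le\beta}\{H_l(t)x+f_l(t)\}.
\end{aligned}\tag{1}
$$

Here $x\in\mathbb R^n$, the maxima are element-wise, and the list $W(t)$ of coefficients of $\gamma,\eta$ ranges over a polytope $\mathcal W$. Changing $W$ moves both the affine dynamics and the boundaries between them.

Polytopic uncertainty is usually handled through low-dimensional faces. For linear systems with arbitrarily time-varying coefficients, switching among the vertices decides robust stability [2]. For constant coefficients, edges suffice for polytopes of monic polynomials [3]. Cobb and DeMarco [4] showed that the minimal face dimension for polytopes of $n\times n$ matrices, $n\ge3$, is $2n-4$. For uncertain PWA systems, sufficient conditions are available for known partitions [5] and for uncertain ones [1]. Vertex-based conditions for nonlinear DC models were recently derived by convexification in [6].

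The vertex systems of (1), however, do not determine its stability. Consider

$$
x(t+1)=\max\{-c_1x(t),-c_2x(t)\},\qquad c_1,c_2\ge0,\quad c_1+c_2=4. \tag{2}
$$

Both vertices give the map $4\max\{0,-x\}$, which reaches the origin in two steps. The midpoint gives $-2x$. What, then, is the smallest dimension of faces whose stability implies stability on all of $\mathcal W$? We have not found this question in the literature. Counting linear constraints, as in Dubins' theorem [7], gives the upper bound $n(\alpha+\beta-1)$.

In this article we show that, for $\max(\alpha,\beta)\ge2$, the answer is exactly

$$n\max(\alpha,\beta)-1.$$

Thus the smaller of the two maxima costs nothing. The upper bound follows from a formula for maxima acting along arbitrary fixed directions. When a known PWA term is allowed in the dynamics, this formula is sharp for every choice of directions. In that setting we also determine the exact dimension for constant coefficients and $n\ge2$.

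The key step bounds the indices of critical points to prove that a boundary is connected. This idea comes from the Andreotti–Frankel proof of the Lefschetz theorem [8]. Barvinok [9] used a different topological argument to improve a dimension count for semidefinite feasibility. Related restrictions on bounded decision regions of scalar ReLU networks appear in [10].

Section II fixes notation and Section III states the problem. Section IV proves the geometric result on which the reduction rests. Section V contains the face theorems and their sharpness, and Section VI applies them to two contact models.

## II. Notation

We write $\|\cdot\|$ for the Euclidean norm, $x_i$ for a coordinate of $x$, and $x^+$ for the successor state. For a polytope $\mathcal W$, the relative boundary is $\partial\mathcal W$. The *$k$-skeleton* $\mathcal W^{[k]}$ is the union of its faces of dimension at most $k$, so $\mathcal W^{[k]}=\mathcal W$ if $k\ge\dim\mathcal W$. Given $\delta>0$, the *tent* at $z$ is the PWA function

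$$\nu_z(x)=\max\{0,\,1-\|x-z\|_1/\delta\}.$$

Its support $N_z$ lies within Euclidean distance $\delta$ of $z$.

## III. Problem Formulation

We work with the following extension of (1):

$$
\begin{aligned}
x(t+1)&=f_0(x(t))+Bu(t)+\Phi(W(t),x(t)),\\
\Phi(W,x)&=\sum_{k=1}^r g_k\,\mu_k(W,x),\qquad
\mu_k(W,x)=\max_{1\le j\le\alpha_k}\{E_{kj}x+d_{kj}\}.
\end{aligned}\tag{3}
$$

The continuous PWA map $f_0$ and the nonzero directions $g_k\in\mathbb R^n$ are known. The parameter $W\in\mathcal W$ lists the row vectors $E_{kj}$ and the scalars $d_{kj}$. We call $(g_k,\alpha_k)_{k=1}^r$ the *structure*. Put $\mathcal L=\operatorname{span}\{g_k\}$ and

$$
q=\dim\mathcal L,\qquad
s=\sum_{k}(\alpha_k-1),\qquad
h=\max_{\lambda}\sum_{k:\ \lambda^\top g_k>0}(\alpha_k-1). \tag{4}
$$

If a maximum of $\alpha_k$ pieces is counted as $\alpha_k-1$ kinks, then $s$ is the total number of kinks, and $h$ is the largest number acting into one open half-space. We have $s/2\le h\le s$.

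**Assumption 1.** At least one $\alpha_k$ exceeds one. Equivalently, $h\ge1$.

**Assumption 2.** We have $f_0(0)+\Phi(W,0)=0$ for all $W\in\mathcal W$.

Assumption 1 is in force throughout. Assumption 2 is used only in statements about stability.

**Remark 1.** In (1) the directions are the positive and negative coordinate vectors. Writing $m=\max(\alpha,\beta)$, we get $q=n$ and $h=n(m-1)$.

We call the system *stable on* $\mathcal S\subset\mathcal W$ if there are $C>0$ and $\rho\in(0,1)$ such that

$$\|x(t)\|\le C\rho^t\|x(0)\|$$

for all $t\ge0$, all $x(0)\in\mathbb R^n$ and all sequences $W(t)\in\mathcal S$. Unless a policy is specified, $u=0$. Although [1] describes $W(t)$ as random, its stability guarantee is also taken over all sequences.

We seek the least $\kappa$ such that stability on $\mathcal W^{[\kappa]}$ implies stability on $\mathcal W$ for every system in a given class.

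**Remark 2.** Example (2) shows that a maximum cannot in general be interchanged with a convex combination of coefficients, as is done in the proof of [1, Lemma 2]. It does not affect the vertex reduction of matrix inequalities that are affine in $W$.

## IV. Boundary Values of Difference-of-Convex Maps

For fixed $x$, each $\mu_k$ is its first piece plus a convex function of $\alpha_k-1$ differences of pieces. All pieces are affine in $W$. Identify $\mathcal L$ with $\mathbb R^q$, which does not change $h$. In affine coordinates $w\in\mathbb R^D$ on a face of $\mathcal W$, the map $\Phi(\cdot,x)$ then has the form

$$
G(w)=a(w)+\sum_{k=1}^r g_k\,\phi_k(L_kw)\in\mathbb R^q, \tag{5}
$$

where $a$ is affine, $L_k$ has $\alpha_k-1$ rows, and $\phi_k$ is convex. In this section the $\phi_k$ may be any finite convex functions.

**Lemma 1.** For each $\lambda\in\mathbb R^q$ there is a subspace $U_\lambda\subset\mathbb R^D$ of codimension at most $h$ such that $\lambda^\top G$ is convex on every translate of $U_\lambda$. If $\lambda^\top g_i=0$ for some $i$ with $\alpha_i\ge2$, the codimension is at most $h-1$.

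*Proof.* Let $I=\{k:\lambda^\top g_k<0\}$ and $U_\lambda=\bigcap_{k\in I}\ker L_k$. On a translate of $U_\lambda$, the terms indexed by $I$ are constant and the others are convex. The codimension is at most $\sum_{k\in I}(\alpha_k-1)$, which is at most $h$ by (4) applied to $-\lambda$.

In the second case, $-\lambda+\varepsilon g_i$ has positive inner product with $g_k$ for all $k\in I\cup\{i\}$ when $\varepsilon>0$ is small. Hence $\sum_{k\in I}(\alpha_k-1)\le h-(\alpha_i-1)$. ∎

We use two standard facts from Morse theory.

- **(M1)** For a smooth function $\varphi$ on a submanifold of $\mathbb R^D$, all critical points of $\varphi(w)+v^\top w$ are nondegenerate for almost every $v$ [11, Ch. 1, §7].
- **(M2)** Let a Morse function on a compact manifold $\mathcal C$ take its minimum exactly on $\partial\mathcal C$ and have no critical point there. Up to homotopy, $\mathcal C$ is obtained from $\partial\mathcal C$ by attaching one cell for each critical point, with dimension equal to its index [12, §3].

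**Proposition 1.** Let $F\subset\mathbb R^D$ be a polytope with nonempty interior, and let $G$ be as in (5), with $h\ge1$. If $D\ge q+h$, then $G(F)=G(\partial F)$.

*Proof.* Suppose that

$$G(w_0)\notin G(\partial F)\quad\text{for some }w_0\in\operatorname{int}F. \tag{6}$$

This property survives small changes of $w_0$ and uniformly small changes of $G$ on $F$. After reordering the terms and changing basis in $\mathbb R^q$, we may assume that $\alpha_1\ge2$ and that $g_1$ is the first coordinate vector. Write $G=(\varphi,\Psi)$, where $\varphi$ is scalar. If $q=1$, then $\Psi$ is absent and the conditions on it below are void.

*1) Smoothing.* Convolve each $\phi_k$ with a narrow nonnegative smooth kernel, making it smooth and keeping it convex. Perturb $a$ so that the Jacobian of $G$ at $w_0$ has rank $q$. Then $\Psi$ is open near $w_0$. By Sard's theorem, we can move $w_0$ slightly so that $\Psi(w_0)$ is a regular value. The set

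$$M=\{w\in\operatorname{int}F:\Psi(w)=\Psi(w_0)\}$$

is now a smooth manifold of dimension $D-q+1\ge h+1$.

By (M1), a small linear change of $\varphi$ makes $\varphi|_M$ Morse without changing $M$. Let $\psi$ be the logarithmic barrier of $F$ plus a linear function chosen to make $\psi|_M$ Morse. Then $\nabla^2\psi\succ0$, and the sublevel sets of $\psi|_M$ are compact. Both (5) and (6) still hold.

*2) The function $\varphi|_M$ has no local extremum.* At a critical point $w$, the Lagrange multiplier rule gives a vector $\lambda$, with $\lambda_1=1$, such that the Hessian of $\varphi|_M$ is the restriction of $\nabla^2(\lambda^\top G)$ to $T_wM$. Since $\dim T_wM>h$, this tangent space meets both $U_\lambda$ and $U_{-\lambda}$ nontrivially. The Hessian is therefore neither negative definite nor positive definite. Being nondegenerate, it is indefinite.

*3) Every critical point of $-\psi|_M$ has index at least two.* At such a point, the Hessian of $\psi|_M$ is the restriction to $T_wM$ of

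$$\nabla^2\psi+\nabla^2(\lambda^\top G).$$

This time $\lambda^\top g_1=0$, because only $\Psi$ is constrained. The Hessian is positive definite on $T_wM\cap U_\lambda$. By Lemma 1, this subspace has dimension at least $(h+1)-(h-1)=2$.

*4) Connectedness.* By (6), the set $Z=\{w\in F:G(w)=G(w_0)\}$ is a compact subset of $M$. Choose a regular value $R>\max_Z\psi$ of $\psi|_M$. Let $\mathcal C$ be the component of $M\cap\{\psi\le R\}$ containing $w_0$. It is a compact manifold with boundary $\partial\mathcal C=\mathcal C\cap\{\psi=R\}$. By step 2, this boundary is nonempty and

$$\min_{\partial\mathcal C}\varphi\le\varphi(w_0)\le\max_{\partial\mathcal C}\varphi.$$

By step 3 and (M2), $\mathcal C$ arises from $\partial\mathcal C$ by attaching cells of dimension at least two. Such cells have connected boundaries, so attaching them does not change the number of components. Hence $\partial\mathcal C$ is connected.

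The intermediate value theorem now gives $w\in\partial\mathcal C$ with $\varphi(w)=\varphi(w_0)$. Then $w\in Z$ and $\psi(w)=R$, contradicting the choice of $R$. ∎

## V. Faces that Decide Robust Stability

We first reduce (3) to a skeleton. We then prove that the reduction is optimal, both for every structure in (3) and within the smaller class (1). Finally, we treat constant coefficients.

### A. Reduction to a Skeleton

**Theorem 1.** Let Assumption 1 hold and put $\kappa=q+h-1$. Then

$$\Phi(\mathcal W,x)=\Phi(\mathcal W^{[\kappa]},x)\qquad\text{for every }x\in\mathbb R^n.$$

Under any policy that uses present and past values of $x$ and $\Phi$, the sets $\mathcal W$ and $\mathcal W^{[\kappa]}$ generate the same state and input trajectories. In particular, stability on either set implies stability on the other, with the same constants. For (1), $\kappa=n\max(\alpha,\beta)-1$.

*Proof.* Fix $x$ and $y\in\Phi(\mathcal W,x)$. Let $F$ be a face of least dimension on which $y$ is attained. If $\dim F\ge q+h$, Proposition 1, applied in the affine hull of $F$, shows that $y$ is attained on a proper face of $F$. Thus $\dim F\le\kappa$.

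Along any trajectory, replace each $W(t)$ by a point of $\mathcal W^{[\kappa]}$ giving the same value of $\Phi(\cdot,x(t))$. By induction on $t$, all states, observations and inputs are unchanged. The last assertion follows from Remark 1. ∎

The theorem also preserves reachable sets, constraint satisfaction, and worst-case costs depending on states and inputs. By Carathéodory's theorem, each successor is produced by mixing at most $q+h$ vertices.

Fewer faces suffice to check a convex Lyapunov function or a convex invariant set under state feedback.

**Proposition 2.** For every $x$, the sets $\Phi(\mathcal W,x)$ and $\Phi(\mathcal W^{[h]},x)$ have the same convex hull.

*Proof.* Fix $\lambda$. Among the maximizers of $\lambda^\top\Phi(\cdot,x)$ on $\mathcal W$, choose one of largest norm. Suppose it lies in the relative interior of a face of dimension greater than $h$. By Lemma 1, it is the midpoint of a nontrivial segment in that face on which $\lambda^\top\Phi(\cdot,x)$ is convex. Both endpoints are then maximizers, and one has larger norm, a contradiction. The two compact sets therefore have the same support function. ∎

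**Remark 3.** A policy $u=k_0(x)+\sum_kK_k\mu_k$, with $k_0$ continuous and PWA, replaces $g_k$ by $g_k+BK_k$. Theorem 1 applies to the resulting structure after zero directions are removed, provided Assumption 1 still holds. For example, in (1) with $B=I_n$, the feedback $u=2\eta$ changes $\kappa$ to $n(\alpha+\beta-1)-1$. We do not treat policies that read the intermediate running maxima of [1].

### B. Sharpness for Every Structure

**Theorem 2.** Fix a structure satisfying Assumption 1 and a rate $\varepsilon\in(0,1/4]$. There are a continuous PWA map $f_0$ and a simplex $\mathcal W$ of dimension $q+h-1$, satisfying Assumption 2, such that:

1. every trajectory with $W(t)\in\partial\mathcal W$ satisfies $\|x(t)\|\le2\varepsilon^{t-1}\|x(0)\|$;
2. some $W\in\mathcal W$ gives a nonzero equilibrium.

*Proof.* Let a unit vector $\lambda$ attain the maximum in (4), and put $z=-\lambda$. The space $\mathcal L\cap\lambda^\perp$ has dimension $q-1$. Choose linear functionals $\tau_k$ on it such that $\sum_kg_k\tau_k(y)=y$.

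Consider parameters $\theta=(y,v_1,\dots,v_r)$ with $y\in\mathcal L\cap\lambda^\perp$ and $v_k\in\mathbb R^{\alpha_k}$. Require $\sum_jv_{kj}=0$ if $\lambda^\top g_k>0$, and $v_k=0$ otherwise. These parameters form a vector space of dimension $q-1+h$. Define

$$p(\theta)=y+\sum_kg_k\max_jv_{kj}.$$

A vector with zero sum has a nonnegative maximum, which vanishes only for the zero vector. Hence $\lambda^\top p(\theta)\ge0$, and $p(\theta)=0$ only if $\theta=0$.

Set $E_{kj}=(\tau_k(y)+v_{kj})z^\top$ and $d_{kj}=0$. The map $\theta\mapsto W$ is linear and injective, and $\Phi(W,x)=(z^\top x)p(\theta)$ whenever $z^\top x\ge0$. Let $\mathcal W$ be the image of a simplex with $0$ in its interior, so small that $\|\Phi(W,x)\|\le\varepsilon\|x\|$ for all $x$ and $W\in\mathcal W$. Take $f_0(x)=\nu_z(x)z$. For $W=0$, the point $z$ is an equilibrium.

If $\theta\ne0$ and $a\in[0,1]$, then $az+p(\theta)\ne z$. Indeed, equality gives $\lambda^\top p(\theta)=a-1$, which forces $a=1$ and $p(\theta)=0$. By compactness, we can choose $\delta\le1/4$ such that

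$$\|az+p(\theta)-z\|>2\delta\qquad\text{for all }a\in[0,1],\ W\in\partial\mathcal W.$$

For $x\in N_z$, the successor is within $\varepsilon\delta$ of $\nu_z(x)z+p(\theta)$. If $W\in\partial\mathcal W$, it therefore lies outside $N_z$, and its norm is less than $2$.

Every step from outside $N_z$ multiplies the norm by at most $\varepsilon$. Points of $N_z$ have norm at least $3/4$, so the trajectory never returns to $N_z$. The only possible step from $N_z$ multiplies the norm by at most $4/3+\varepsilon<2$. ∎

Restricting this construction to $y=0$ shows that Proposition 2 is also sharp. On the resulting $h$-dimensional polytope, $z^\top\Phi(W,z)$ is maximized only at the interior point $W=0$.

### C. Sharpness for the Element-Wise Decomposition

Theorem 2 uses a nonlinear $f_0$, which (1) does not allow. The following constructions stay within the prescribed numbers of pieces.

**Theorem 3.** Let $n,\alpha,\beta\ge1$ and $m=\max(\alpha,\beta)\ge2$. There is a system (1), with $A=0$, zero offsets and $\dim\mathcal W=nm-1$, that is stable on $\partial\mathcal W$ and has an exponentially growing trajectory on $\mathcal W$.

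If $\min(\alpha,\beta)\ge2$, one can also arrange that all trajectories on $\partial\mathcal W$ vanish after $2n+1$ steps, while a constant $W$ gives any prescribed growth factor $\Gamma>1$.

*Proof.* Replacing $x$ by $-x$ exchanges $\alpha$ and $\beta$, and repeating a piece increases either number. Neither operation changes the face structure. It therefore suffices to treat $(\alpha,\beta)=(2,m)$ for the second assertion and $(m,1)$ for the first.

**1) The case $(2,m)$.** Put $N=nm\Gamma$ and $x_0:=x_n$. Define

$$x_i^+=\min\{c_{i1}x_{i-1},\,c_{i2}x_n,\dots,c_{im}x_n\}+N\max\{0,-x_n\},\qquad i=1,\dots,n,$$

with parameters in the simplex $\{c\ge0:\sum_{i,j}c_{ij}=N\}$. At its barycentre, the all-ones vector is multiplied by $\Gamma$.

For any admissible $c$, we have $c_{ij}x_n+N\max\{0,-x_n\}\ge0$. Thus $x_1^+\ge0$ always, and $x_i^+\ge0$ whenever $x_{i-1}\ge0$. It follows that $x(t)\ge0$ for $t\ge n$.

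On the boundary, some $c_{ij}$ vanishes at time $n$, so $x_i(n+1)=0$. This zero advances by one coordinate per step and reaches $x_n$ by time $2n$. Since every minimum contains a multiple of $x_n$, the next state is zero.

**2) The case $(m,1)$.** Write

$$\sigma=\sum_{i\le n}x_i,\qquad \xi=\sum_{i<n}x_i,\qquad \zeta=\sum_{i<n}|x_i|.$$

Let $a=(1,-1,0,\dots,0)$ and $b=(0,2m,0,\dots,0)$ in $\mathbb R^m$. Their means are $0$ and $2$. Define

$$
\begin{aligned}
x_i^+&=\max_j\{w_{ij}\sigma+a_jx_i\},\qquad i<n,\\
x_n^+&=\max_j\{-c_j\sigma+b_j\xi\}-\frac{\sigma}{m}\sum_{i<n}\sum_jw_{ij}.
\end{aligned}\tag{7}
$$

For a small $\delta>0$, the parameters range over

$$|w_{ij}|\le\delta^2,\qquad c\ge0,\qquad \sum_jc_j=m,\qquad c_j\le\tfrac32\quad(j\ge2).$$

This polytope has dimension $(n-1)m+(m-1)=nm-1$. Put $\omega=(n-1)\delta^2$ and $\rho=\sqrt{m+2\omega}$. Consider $V=\max\{V_1,V_2,V_3\}$, where

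$$V_1=\sigma-2\xi,\qquad V_2=-\rho\sigma-\zeta/\rho,\qquad V_3=\zeta/\delta.$$

The function $V$ is continuous, positively homogeneous and positive definite. We show that the growth factor $\rho$ is attained on $\mathcal W$ but not on its boundary. Constants in $O(\cdot)$ depend only on $n$ and $m$.

*One-step bounds.* Normalize $V(x)=1$. Then $\zeta\le\delta$ and $-m^{-1/2}-\delta\le\sigma\le1+2\delta$. Since $\zeta^+\le\zeta+\omega|\sigma|$, for small $\delta$ we have

$$V_3(x^+)\le1+O(\delta)<\rho.$$

Bounding each maximum in (7) below by the mean of its pieces gives $\sigma^+\ge-V_1(x)$. Hence

$$V_2(x^+)\le\rho V_1(x).$$

Equality requires $\zeta^+=0$ and a tie among all pieces in each maximum.

Finally, $V_1(x^+)=x_n^+-\xi^+$ and $\xi^+\ge\zeta-\omega|\sigma|$. Therefore

$$V_1(x^+)\le\max_j\{-c_j\sigma+b_j\xi\}+2\omega|\sigma|-\zeta.$$

If $\sigma\le0$ and $j=1$ attains the maximum, the right side is at most $\rho^2|\sigma|-\zeta=\rho V_2(x)$. Otherwise it is at most $\frac32m^{-1/2}+O(\delta)<\rho$.

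Thus $V(x^+)\le\rho V(x)$ for all $x$. Call a step *tight* if $V(x^+)=\rho V(x)>0$. By the bounds above, each tight step has at least one of two types:

- **Type I:** $V(x^+)=V_1(x^+)$. This forces $V(x)=V_2(x)$.
- **Type II:** $V(x^+)=V_2(x^+)$. This forces $V(x)=V_1(x)$, $\zeta^+=0$, and all the ties described above.

*Growth on the boundary.* A tight step preceding a tight step of one type has the other type. Any four consecutive tight steps therefore contain the pattern II, I, II.

After the first step of this pattern, we may rescale the state to $z=(0,\dots,0,-1)$, for which $V(z)=\rho$. After the second, $|x_i|\le\delta^2$ for $i<n$ and $\sigma-2\xi=\rho^2$. In particular, $\sigma\ge m$. The conditions for the third step force

$$w_{ij}=-a_jx_i/\sigma,\qquad c_j=1+(b_j-2)\xi/\sigma. \tag{8}$$

Hence $|w_{ij}|\le\delta^2/m$ and $c_j=1+O(\delta^2)$. This parameter lies in the relative interior of $\mathcal W$.

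Consequently, four consecutive steps with parameters in $\partial\mathcal W$ cannot all be tight. Compactness of $\{V=1\}\times(\partial\mathcal W)^4$ gives $\bar\rho<\rho$ such that $V(x(t+4))\le\bar\rho^4V(x(t))$ along all such trajectories.

*Growth on the polytope.* Start at $z$ and apply $c=(m,0,\dots,0)$ and $w_{ij}=\delta^2$. The successor has $x_i=-\delta^2$ for $i<n$, $\xi=-\omega$ and $\sigma=m$. Applying (8) next gives $\rho^2z$. These two steps can be repeated indefinitely.

Dividing the right side of (7) by any number in $(\bar\rho,\rho)$ now gives the required system. ∎

Theorems 1 and 3 show that the minimal face dimension for (1) is exactly $n\max(\alpha,\beta)-1$ whenever $\max(\alpha,\beta)\ge2$.

### D. Constant Coefficients

The replacement parameter in Theorem 1 depends on the state. If $W$ must remain constant, the answer for (3) is much larger.

**Theorem 4.** Let $n\ge2$, fix a structure satisfying Assumption 1, and put

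$$\kappa_c=nq+(n+1)s.$$

Under Assumption 2, stability of (3) for each constant $W\in\mathcal W^{[\kappa_c]}$ implies stability for each constant $W\in\mathcal W$.

Conversely, there are a continuous PWA map $f_0$ and a simplex $\mathcal W$ of dimension $\kappa_c$, satisfying Assumption 2, such that every constant boundary parameter gives a stable system and an interior parameter gives a nonzero periodic orbit.

*Proof.* **1) Sufficiency.** The full coefficient space has dimension $(n+1)(r+s)$. Let $\mathcal N$ consist of the changes that add one affine function $\ell_k$ to all pieces of $\mu_k$, subject to $\sum_kg_k\ell_k=0$. These changes leave $\Phi(W,\cdot)$ unchanged, and $\dim\mathcal N=(n+1)(r-q)$.

For a selection of pieces $J=(j_k)$, put $\Lambda_J(W)=\sum_kg_kd_{kj_k}$. This linear map has rank $q$ and vanishes on $\mathcal N$. Thus

$$\dim(\ker\Lambda_J/\mathcal N)=\kappa_c.$$

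By Assumption 2, the finitely many affine spaces $\{\Lambda_J=-f_0(0)\}$ cover $\mathcal W$. Being convex, $\mathcal W$ lies in one of them. Every face of dimension greater than $\kappa_c$ therefore has a nonzero direction in $\mathcal N$. Moving along it reaches a smaller face without changing the dynamics.

**2) Sharpness.** We construct a periodic orbit that detects every remaining parameter.

Choose $W^*$ so that each $\mu_k$ depends only on $x_1$, vanishes at zero, and has $\alpha_k-1$ breakpoints. Take all $s$ breakpoints distinct and nonzero. They divide $\mathbb R^n$ into open slabs, on each of which every maximum has a unique active piece. Let $J$ be the selection active at zero, and let $\mathcal T$ be a complement of $\mathcal N$ in $\ker\Lambda_J$.

For $\Delta\in\mathcal T$ and a slab $S$, let $\Delta_S(x)$ be the affine map obtained by summing, with weights $g_k$, the increments that $\Delta$ gives to the pieces active on $S$. Then

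$$\Delta_S\equiv0\text{ for every }S\quad\Longrightarrow\quad\Delta=0. \tag{9}$$

Indeed, subtracting the equations for adjacent slabs shows that all pieces of each $\mu_k$ receive the same increment. Hence $\Delta\in\mathcal N\cap\mathcal T=\{0\}$.

In each slab, choose two disjoint sets of $n+1$ affinely independent nonzero points, with labels $1$ and $2$. Call all these points *probes*, and list them cyclically as $z^1,\dots,z^P$. Choose radii with $0<R_0<\|z^p\|<R_1$ for all $p$, and put $\varepsilon=R_0/R_1$. Scale $W^*$ so that $\sum_k\|g_k\|\max_j\|E_{kj}\|<\varepsilon$. The slabs do not change.

For each $p$, choose a piecewise-affine path $\pi_p:[0,1]\to\{\|x\|<R_1\}$ from $\Phi(W^*,z^p)$ to $z^{p+1}$. Require that it meet the probes only at its endpoint, and that its last segment be parallel to the coordinate axis given by the label of $z^p$. This is possible because $n\ge2$ and the starting point has norm below $R_0$. Define

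$$f_0(x)=\sum_p\big[\pi_p(\nu_{z^p}(x))-\pi_p(0)\big].$$

Once $\delta$ is small enough to make the tents disjoint, the probes form a periodic orbit for $W^*$.

Let $\mathcal W=W^*+\mathcal D$, where $\mathcal D$ is a simplex in $\mathcal T$ with zero in its interior. Choose it so small that the following hold for every $W=W^*+\Delta\in\mathcal W$:

- The active pieces at zero and at the probes are unchanged. Thus $\Phi(W,0)=0$, and $\Phi(W,z^p)=\pi_p(0)+\Delta_S(z^p)$ for $z^p\in S$.
- The map $\Phi(W,\cdot)$ is $\varepsilon$-Lipschitz.
- Each shifted path $\pi_p+\Delta_S(z^p)$ stays in $\{\|x\|<R_1\}$ and misses all probes other than $z^{p+1}$. It can meet $z^{p+1}$ only on its last segment.

If the shifted path meets $z^{p+1}$, then $\Delta_S(z^p)$ lies on the axis given by the label of $z^p$. If this happens for every $p$, each affine map $\Delta_S$ takes all its values in both axes and is therefore zero. By (9), $\Delta=0$. Hence, for each $W\in\partial\mathcal W$, some shifted path misses every probe. By compactness, the largest of the $P$ distances from a shifted path to the probe set has a positive lower bound on $\partial\mathcal W$.

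The successor of a point in $N_{z^p}$ is within $\varepsilon\delta$ of the corresponding shifted path. For small $\delta$, the tent supports lie in $\{R_0<\|x\|<R_1\}$ and their successors have norm below $R_1$. Moreover, the only tent support reachable in one step from $N_{z^p}$ is $N_{z^{p+1}}$. For each boundary parameter, at least one of these transitions is impossible.

A trajectory with constant boundary parameter therefore spends at most $P$ consecutive steps in the tent supports. Outside them, each step contracts the norm by $\varepsilon$. One step after leaving them, its norm is below $R_0$, so it never returns. Each of the at most $P$ exceptional steps expands the norm by at most $R_1/R_0$, which proves stability. ∎

## VI. Examples

### A. Inverted Pendulum between Soft Walls

*1) System model.* Add an opposing wall and uncertain linear terms to the pendulum of [1]. With angle $\theta$, angular velocity $v$ and step $dt$, the dynamics are

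$$
\begin{aligned}
\theta^+&=\theta+dt\,v,\\
v^+&=v+dt\big(a\theta-bv+u-\max\{0,k_1\theta-\ell_1\}+\max\{0,-k_2\theta-\ell_2\}\big).
\end{aligned}
$$

Let $(a,b,k_1,\ell_1,k_2,\ell_2)$ vary arbitrarily in a polytope with $\ell_1,\ell_2\ge0$.

*2) Discussion.* All uncertain terms act along one line, and the walls act in opposite directions. Hence $q=h=1$. The edges of the polytope generate every trajectory under any state feedback, however the six parameters are correlated. With $n_L$ spring contacts on the left and $n_R$ on the right, faces of dimension $\max(n_L,n_R)$ suffice.

### B. Point Mass in a Soft Enclosure

*1) System model.* Consider a planar point mass with position $p$ and $N\ge3$ soft walls whose unit normals $\mathbf n_k$ are equally spaced. The contact force is

$$-\sum_{k=1}^N\mathbf n_k\max\{0,\,c_k\mathbf n_k^\top p-\ell_k\}.$$

The $2N$ parameters $(c_k,\ell_k)$ range over a polytope. Forward-Euler discretization gives a system of the form (3).

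*2) Discussion.* Here $q=2$ and $s=N$. An open half-plane contains at most $\lceil N/2\rceil$ normals, so faces of dimension $\lceil N/2\rceil+1$ suffice. Counting constraints gives $q+s=N+2$. For a rectangular enclosure with eight uncertain parameters, the required dimension falls from six to at most three.

## VII. Conclusion

For element-wise DC systems with arbitrarily time-varying polytopic coefficients and $\max(\alpha,\beta)\ge2$, the minimal face dimension that decides robust stability is $n\max(\alpha,\beta)-1$. For maxima acting along fixed directions and added to a known PWA map, it is $q+h-1$. In that larger class, with $n\ge2$, it becomes $nq+(n+1)s$ when the coefficients are constant.

These reductions are exact, but they leave a continuum of parameters and are not finite stability tests. We have not determined the minimal dimension for constant coefficients within the smaller class (1).

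## References

[1] S. H. Nair and Y. R. Stürz, "Control of uncertain PWA systems using difference-of-convex decompositions," arXiv:2209.12990, 2022.

[2] A. P. Molchanov and Ye. S. Pyatnitskiy, "Criteria of asymptotic stability of differential and difference inclusions encountered in control theory," *Systems & Control Letters*, vol. 13, 1989.

[3] A. C. Bartlett, C. V. Hollot and Huang Lin, "Root locations of an entire polytope of polynomials: It suffices to check the edges," *Mathematics of Control, Signals and Systems*, vol. 1, 1988.

[4] J. D. Cobb and C. L. DeMarco, "The minimal dimension of stable faces required to guarantee stability of a matrix polytope," *IEEE Transactions on Automatic Control*, vol. 34, 1989.

[5] S. Trimboli, M. Rubagotti and A. Bemporad, "Stability and invariance analysis of uncertain PWA systems based on linear programming," in *Proc. IEEE CDC-ECC*, 2011.

[6] F. Badalamenti, J. A. Borja-Conde, F. Fele, T. Alamo and D. Limon, "Configuration-constrained tube MPC for difference-of-convex nonlinear systems," arXiv:2609.07809, 2026.

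[7] L. E. Dubins, "On extreme points of convex sets," *Journal of Mathematical Analysis and Applications*, vol. 5, 1962.

[8] A. Andreotti and T. Frankel, "The Lefschetz theorem on hyperplane sections," *Annals of Mathematics*, vol. 69, 1959.

[9] A. Barvinok, "A remark on the rank of positive semidefinite matrices subject to affine constraints," *Discrete & Computational Geometry*, vol. 25, 2001.

[10] J. E. Grigsby and K. Lindsey, "On transversality of bent hyperplane arrangements and the topological expressiveness of ReLU neural networks," arXiv:2008.09052, 2020.

[11] V. Guillemin and A. Pollack, *Differential Topology*. Prentice-Hall, 1974.

[12] J. Milnor, *Morse Theory*. Princeton University Press, 1963.
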